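# A Short Proof of the Sphere of Convergence Bounds for Newton's Method in Nondegenerate Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Villalobos, Tapia, and Zhang. Near a nondegenerate solution of an inequality constrained problem with at least one active constraint, the sphere of convergence of Newton's method on the barrier system has radius of exact order $\mu$ as the barrier parameter $\mu$ tends to zero. The radius for the perturbed optimality conditions stays bounded away from zero. Both lower bounds come from one contraction estimate for the primal-dual step. The proof uses no subspace decomposition and no estimate of the barrier Hessian or its inverse, and it requires only continuous second derivatives.

**Key words.** Newton's method; logarithmic barrier function; primal-dual method; sphere of convergence

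## 1 Introduction

The trajectory followed by an interior-point method can be described by two systems of equations. The *barrier system* sets the gradient of the logarithmic barrier function to zero. The *perturbed system* keeps the multipliers as unknowns and sets each complementarity product equal to $\mu$. Although the systems describe the same trajectory, Newton's method behaves differently on them.

For nondegenerate problems, the standard Newton analysis of the barrier system guarantees convergence only within a distance of order $\mu^2$ from its solution. S. J. Wright [9] enlarged this distance to order $\mu^\sigma$ for each $\sigma\in(1,2]$. Villalobos, Tapia, and Zhang [8, Theorems 4.1 and 4.2] then showed that the true order is $\mu$, and that the radius for the perturbed system does not tend to zero. Theirs is the only earlier proof of the order-$\mu$ bound in this generality that we know. It splits $\mathbb{R}^n$ into the span of the active constraint gradients and its orthogonal complement, takes block estimates of the inverse barrier Hessian from [9], and matches them with estimates of the Taylor remainder in each subspace.

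In this paper, we replace that analysis by three observations.

1. In a fixed neighborhood of the solution, the error after a primal-dual Newton step is at most half the error *in $x$ alone* before the step.
2. The barrier step from $x$ is the $x$-part of the primal-dual step from $(x,z)$, where $z_i=\mu/g_i(x)$.
3. This pair $(x,z)$ lies in the fixed neighborhood whenever $x$ is within a small multiple of $\mu$ of the solution of the barrier system.

The ingredients have a history. The second observation is well known; see the survey of Forsgren, Gill, and M. H. Wright [4]. The first is a form of the principle that multiplier errors play a secondary role in the Lagrange-Newton method, because the equations are affine in the multipliers; see Fletcher [3, Section 12.4] and, for Newton steps combined with multiplier formulas, Tapia [7]. Gould [5] and Dussault [1] used well-conditioned augmented systems to study Newton steps in penalty methods. The trajectory is due to Fiacco and McCormick [2], and the idea for the upper bound is taken from [8]. Our contribution is to combine the three observations into a proof of the sharp lower bound. The only results we use without proof are the inverse function theorem, the mean value inequality, and elementary linear algebra.

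Sections 2 and 3 fix the notation and definitions. Section 4 contains the entire proof. Section 5 works out an example, and Section 6 concludes.

## 2 Background

### 2.1 Optimality Conditions

Let $f:\mathbb{R}^n\to\mathbb{R}$ and $g:\mathbb{R}^n\to\mathbb{R}^m$ be twice continuously differentiable, and consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\ge 0. \tag{1}$$

We write $v=(x,z)$, $L(x,z)=f(x)-z^Tg(x)$, $Z=\operatorname{diag}(z)$, $G(x)=\operatorname{diag}(g(x))$, and $e=(1,\dots,1)^T$. The $n\times m$ matrix $\nabla g(x)$ has columns $\nabla g_i(x)$. Norms are Euclidean, and $B(v,r)$ is the closed ball with center $v$ and radius $r$. The optimality equations are given by the following $C^1$ map, shown with its Jacobian:

$$F(v)=\begin{bmatrix}\nabla f(x)-\nabla g(x)z\\ Zg(x)\end{bmatrix},\qquad 
F'(v)=\begin{bmatrix}\nabla_x^2L(x,z)&-\nabla g(x)\\ Z\nabla g(x)^T&G(x)\end{bmatrix}. \tag{2}$$

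Fix a Karush-Kuhn-Tucker pair $v^*=(x^*,z^*)$, so that $F(v^*)=0$, $g(x^*)\ge0$, and $z^*\ge0$. Its active set is $\mathcal B=\{i:g_i(x^*)=0\}$. We use three standard conditions.

- *Regularity:* the vectors $\nabla g_i(x^*)$, $i\in\mathcal B$, are linearly independent.
- *Strict complementarity:* $z_i^*+g_i(x^*)>0$ for every $i$.
- *Second-order sufficiency:* $p^T\nabla_x^2L(x^*,z^*)p>0$ for every $p\neq0$ orthogonal to all $\nabla g_i(x^*)$, $i\in\mathcal B$.

### 2.2 Newton Logarithmic Barrier Function Method

For $\mu>0$, the stationary points of $f-\mu\sum_i\log g_i$ are the solutions of the barrier system

$$F_B(x;\mu)\equiv\nabla f(x)-\sum_{i=1}^m\frac{\mu}{g_i(x)}\nabla g_i(x)=0\qquad(g(x)>0). \tag{3}$$

Differentiating, and then abbreviating $z_i=\mu/g_i(x)$, gives

$$F_B'(x;\mu)=\nabla_x^2L(x,z)+\nabla g(x)\,G(x)^{-1}Z\,\nabla g(x)^T. \tag{4}$$

The *barrier iterate* from $x$ is $x_+=x-F_B'(x;\mu)^{-1}F_B(x;\mu)$.

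### 2.3 Newton Primal-Dual Interior-Point Method

For $\mu\ge0$, the perturbed system is

$$F_P(v;\mu)\equiv F(v)-\begin{bmatrix}0\\ \mu e\end{bmatrix}=0. \tag{5}$$

Its Jacobian is $F'(v)$ for every $\mu$. The *primal-dual iterate* from $v$ is $v_+=v-F'(v)^{-1}F_P(v;\mu)$.

### 2.4 Trajectory of Solutions

Let $\mu>0$ and $g(x)>0$. Then $(x,z)$ solves (5) exactly when $x$ solves (3) and $z_i=\mu/g_i(x)$ for all $i$. Under the three conditions of Section 2.1, system (5) has a unique solution $v_\mu^*=(x_\mu^*,z_\mu^*)$ near $v^*$ for each small $\mu\ge0$; see [2] or [6, Lemma 2.1]. Lemma 4.1.1 gives the standard proof, together with the properties of this trajectory that we need.

## 3 Sphere of Convergence

We use the notion studied in [8].

**Definition** The *radius of the sphere of convergence* at a solution $\bar u$ of a nonlinear system is the supremum of all $r$ with the following property: from every $u^0$ with $0<\|u^0-\bar u\|<r$, the undamped Newton iteration is well-defined and converges to $\bar u$.

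Let $r_B(\mu)$ be this radius for (3) at $x_\mu^*$, and let $r_P(\mu)$ be the radius for (5) at $v_\mu^*$. As in [8], no sign conditions are imposed on the Newton iterates for (5). For (3), one may require either $g(x)>0$ or merely $g_i(x)\ne0$ for all $i$ at each iterate. The proof covers both conventions.

## 4 Theory for the Radius of the Sphere of Convergence

We first prove the contraction estimate, and then apply it to each system.

### 4.1 Preliminaries

**Nondegeneracy Assumption** The pair $v^*$ satisfies the three conditions of Section 2.1.

**Lemma 4.1.1** *Under the nondegeneracy assumption, $F'(v^*)$ is nonsingular. There are $\hat\mu,K_2>0$ such that, for $0\le\mu\le\hat\mu$, system (5) has a unique solution $v_\mu^*$ near $v^*$, and*

$$\|v_\mu^*-v^*\|\le K_2\mu. \tag{6}$$

*For $0<\mu\le\hat\mu$, both $g(x_\mu^*)$ and $z_\mu^*$ are positive.*

**Proof** Suppose $F'(v^*)(p,q)=0$. By strict complementarity, the second block row says that $\nabla g_i(x^*)^Tp=0$ for $i\in\mathcal B$ and $q_i=0$ for $i\notin\mathcal B$. Multiplying the first block row by $p^T$ then gives $p^T\nabla_x^2L(x^*,z^*)p=0$, so $p=0$ by second-order sufficiency. The first block row now reads $\sum_{i\in\mathcal B}q_i\nabla g_i(x^*)=0$, so $q=0$ by regularity.

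By the inverse function theorem, $F$ has a $C^1$ local inverse taking $0$ to $v^*$. Thus $v_\mu^*=F^{-1}(0,\mu e)$ is a $C^1$ function of $\mu$ near $0$, which gives (6). For small $\mu>0$, strict complementarity and continuity make one factor of $(z_\mu^*)_i\,g_i(x_\mu^*)=\mu$ positive, and hence both. $\square$

The matrix $I-F'(v)^{-1}F'(u)$ is defined and continuous near $(u,v)=(v^*,v^*)$, and it vanishes at that point. We can therefore fix $\delta\in(0,1]$ such that $F'$ is nonsingular on $U=B(v^*,2\delta)$ and

$$\|I-F'(v)^{-1}F'(u)\|\le\tfrac12\qquad\text{for all }u,v\in U. \tag{7}$$

Decrease $\hat\mu$ so that $\hat\mu\le\min\{1,\delta/K_2\}$. By (6), $B(v_\mu^*,\delta)\subset U$ for $0\le\mu\le\hat\mu$.

**Lemma 4.1.2** *Under the nondegeneracy assumption, let $0\le\mu\le\hat\mu$ and $v=(x,z)\in B(v_\mu^*,\delta)$. Then the primal-dual iterate from $v$ is defined, and*

$$\|v_+-v_\mu^*\|\le\tfrac12\|x-x_\mu^*\|. \tag{8}$$

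**Proof** Keep $v$ fixed and put $T(u)=u-F'(v)^{-1}F_P(u;\mu)$. Then $T(v)=v_+$ and $T(v_\mu^*)=v_\mu^*$, and $\|T'\|\le\frac12$ on $U$ by (7). By (2), the map $T(x,\cdot)$ is affine. Its derivative at $z$ vanishes because $T'(v)=0$, so it is constant. Hence $v_+=T(x,z)=T(x,z_\mu^*)$, and the mean value inequality in the ball $B(v_\mu^*,\delta)$ gives

$$\|v_+-v_\mu^*\|=\|T(x,z_\mu^*)-T(x_\mu^*,z_\mu^*)\|\le\tfrac12\|x-x_\mu^*\|.\qquad\square$$

### 4.2 Barrier System

The next lemma lets us apply (8) to the barrier iteration.

**Lemma 4.2.3** *Let $\mu>0$, $g(x)>0$, and $z_i=\mu/g_i(x)$ for all $i$. If $F'(x,z)$ is nonsingular, then the barrier iterate from $x$ is defined and equals the $x$-part of the primal-dual iterate from $(x,z)$.*

**Proof** By (2) and (4), $F_B'(x;\mu)$ is the Schur complement of the nonsingular block $G(x)$ in $F'(x,z)$, so it is nonsingular. The choice of $z$ gives $F_P(x,z;\mu)=(F_B(x;\mu),0)$. The primal-dual step therefore satisfies

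$$\nabla_x^2L\,\Delta x-\nabla g\,\Delta z=-F_B,\qquad Z\nabla g^T\Delta x+G\,\Delta z=0.$$

Eliminating $\Delta z$ leaves $F_B'\,\Delta x=-F_B$. $\square$

**Theorem 4.1** *Let $f$ and $g$ be twice continuously differentiable, and let the nondegeneracy assumption hold. There are constants $\hat\mu,K_1,K_2>0$ such that, for $0<\mu\le\hat\mu$,*

$$K_1\mu\le r_B(\mu),\qquad\text{and, if }\mathcal B\ne\emptyset,\qquad r_B(\mu)\le K_2\mu.$$

**Proof** *Lower bound.* Choose $C\ge1$ that bounds $\|z\|$ and every $\|\nabla g_i(x)\|$ for $(x,z)\in U$, and set $K_1=\delta/(3C^3)$.

Let $d=\|x-x_\mu^*\|\le K_1\mu$, and put $s_i=g_i(x)/g_i(x_\mu^*)$. Since $d\le\delta$, the gradient bound holds on the segment from $x_\mu^*$ to $x$. Also $1/g_i(x_\mu^*)=(z_\mu^*)_i/\mu\le C/\mu$. Therefore

$$|s_i-1|=\frac{|g_i(x)-g_i(x_\mu^*)|}{g_i(x_\mu^*)}\le\frac{C^2d}{\mu}\le\frac13 .$$

In particular, $g(x)>0$ and $|1/s_i-1|\le2C^2d/\mu$. Define $z_i=\mu/g_i(x)=(z_\mu^*)_i/s_i$ and $v=(x,z)$. Then

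$$\|v-v_\mu^*\|\le d+\frac{2C^2d}{\mu}\|z_\mu^*\|\le\frac{3C^3d}{\mu}\le\delta. \tag{9}$$

By Lemmas 4.1.2 and 4.2.3, the barrier iterate from $x$ is defined and satisfies $\|x_+-x_\mu^*\|\le d/2$. The same argument then applies to $x_+$. By induction, all iterates are defined and strictly feasible, and they converge to $x_\mu^*$.

*Upper bound.* If $i\in\mathcal B$, then $g_i(x^*)=0$. So $x^*\ne x_\mu^*$, and Newton's method for (3) is undefined at $x^*$. By (6), $r_B(\mu)\le\|x^*-x_\mu^*\|\le K_2\mu$. $\square$

Two remarks compare this statement with the one in [8].

**Remark 1** The condition $\mathcal B\neq\emptyset$ is not written in [8, Theorem 4.1], but its proof uses it, and the upper bound is false without it. Indeed, if $\mathcal B=\emptyset$, then all $g_i$ are bounded below by a positive constant on some ball $B(x^*,2\rho)$ with $0<\rho\le\delta/2$. For small $\mu$ and all $x\in B(x_\mu^*,\rho)$, both $z_i=\mu/g_i(x)$ and $(z_\mu^*)_i$ are uniformly $O(\mu)$, so $(x,z)\in B(v_\mu^*,\delta)$. Lemmas 4.1.2 and 4.2.3 then give $r_B(\mu)\ge\rho$.

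**Remark 2** If the second derivatives are Lipschitz continuous, as assumed in [8], the argument also gives the quadratic rate obtained there. In the proof of Lemma 4.1.2 we then have $\|T'(u)\|\le N\|u-v\|$ on $U$, with $N$ independent of $v$ and $\mu$. Every $u$ on the segment from $(x,z_\mu^*)$ to $v_\mu^*$ satisfies $\|u-v\|\le\|v-v_\mu^*\|$. Hence

$$\|v_+-v_\mu^*\|\le N\|v-v_\mu^*\|\,\|x-x_\mu^*\|.$$

By (9), the barrier iterate from any $x\in B(x_\mu^*,K_1\mu)$ satisfies

$$\|x_+-x_\mu^*\|\le\frac{3NC^3}{\mu}\,\|x-x_\mu^*\|^2 .$$

### 4.3 Perturbed System

The companion result needs no further estimate.

**Theorem 4.2** *Let $f$ and $g$ be twice continuously differentiable, and let the nondegeneracy assumption hold. There are constants $\hat\mu,\delta>0$ such that $r_P(\mu)\ge\delta$ for $0\le\mu\le\hat\mu$.*

**Proof** By Lemma 4.1.2, the primal-dual iterate from any $v\in B(v_\mu^*,\delta)$ is defined and satisfies $\|v_+-v_\mu^*\|\le\frac12\|v-v_\mu^*\|$. The iterates therefore stay in this ball and converge to its center. $\square$

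## 5 An Example on the Radius of the Sphere of Convergence

Both radii can be computed exactly for the problem of minimizing $x$ subject to $x\ge0$. Here $F_P(x,z;\mu)=(1-z,\;zx-\mu)$ and $v_\mu^*=(\mu,1)$. The Jacobian is singular exactly when $z=0$. For $z\ne0$, the primal-dual iterate is given by

$$z_+=1,\qquad x_+-\mu=\Big(1-\frac1z\Big)(x-\mu). \tag{10}$$

The iteration reaches $v_\mu^*$ in at most two steps from any point with $z\ne0$, so $r_P(\mu)=1$. As in Lemma 4.1.2, the error in $z$ affects only the factor that multiplies the error in $x$.

Substituting $z=\mu/x$ in (10) gives the barrier iterate $x_+-\mu=-(x-\mu)^2/\mu$. This iteration converges to $\mu$ exactly when $|x-\mu|<\mu$, so $r_B(\mu)=\mu$.

## 6 Conclusions

We have derived the radius bounds of Villalobos, Tapia, and Zhang for nondegenerate problems with twice continuously differentiable data. The barrier iteration is the primal-dual iteration with the multipliers reset to $\mu/g_i(x)$ before each step. The primal-dual step halves the error in $x$ throughout a neighborhood whose size does not depend on $\mu$. Within distance $K_1\mu$ of $x_\mu^*$, the reset multipliers keep the iterate in that neighborhood. When a constraint is active, the barrier system is undefined at a point within distance $K_2\mu$ of $x_\mu^*$, so the order $\mu$ cannot be improved.
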